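# Estimating Causal Effects with Polynomially Many Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The LV-IDA algorithm of Malinsky and Spirtes (2016) collects the causal effects identified in a Markov equivalence class of ancestral graphs. A class on $p$ variables can have $2^{\Omega(p^2)}$ members. We prove that it identifies only $O(p^2/\log p)$ distinct effects of one variable on another, and that this order is attained. The bound also holds when back-door adjustment is replaced by the do-calculus. We give a polynomial-time algorithm that returns all of these effects. Any further value it returns is the effect in a linear model that belongs to the class and has the same covariance matrix. Removing the further values is NP-hard, but can be done in time exponential only in the number of undetermined edge marks near the treatment. This last result replaces the locality theorem of Malinsky and Spirtes, which we show fails as printed.

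**Keywords:** Causal effects, maximal ancestral graphs, latent confounding, computational complexity

## 1. Introduction

When latent confounding cannot be ruled out, conditional independence facts determine a causal structure only up to an equivalence class of maximal ancestral graphs (MAGs). The members of the class may disagree about the effect of $X$ on $Y$. Extending the IDA method of Maathuis et al. (2009), Malinsky and Spirtes (2016) propose to report the set $\Theta$ of effects obtained by back-door adjustment in the individual MAGs. Their main theorem asserts that it is enough to list the MAGs over a certain subgraph. That subgraph contains every possible descendant of $X$, and the list can have $2^{\Omega(p^2)}$ entries.

We improve on this theorem in three ways.

1. A MAG's identified effect depends only on its edge marks at $X$. Whether back-door adjustment succeeds depends only on marks within distance two of $X$. So $\Theta$ can be computed exactly, in polynomial time for graphs of bounded degree (Theorem 4.1).
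2. If $X$ has $\Delta$ neighbors, $\Theta$ has $O(\Delta^2/\log\Delta)$ elements. For every graph, a set of possible effects of that size which contains $\Theta$ can be computed in polynomial time (Theorem 4.2).
3. The size bound is tight, and containment cannot be improved to equality in polynomial time unless P = NP (Theorems 5.1 and 5.2).

By contrast, IDA can return $2^{p-2}$ distinct values. The difference arises because a MAG identifies an effect only when it rules out hidden confounding of the relevant edges out of $X$.

Several later papers are close to ours. Wang et al. (2024a, 2025) list equivalent MAGs efficiently, most recently with polynomial delay, but the list remains exponentially long. Wang et al. (2023, 2024b) avoid listing MAGs. They compute a larger set, the effects obtainable by adjustment in some DAG represented by some MAG in the class. That set can be exponentially large, and their methods take exponential time. Hyttinen et al. (2015) combine the do-calculus with a constraint solver. Perković et al. (2018) and Jaber et al. (2019) treat effects on which the whole class agrees, and Guo and Perković (2021) enumerate possible effects without latent variables. Wang and Zhou (2026) prove that orienting edges under background knowledge is NP-hard; our hardness result involves no background knowledge. We know of no earlier polynomial bound on $|\Theta|$.

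## 2. Definitions and Background

We use the standard notions of MAG, m-separation and partial ancestral graph (PAG), without selection variables (Richardson and Spirtes, 2002; Zhang, 2006). Fix a PAG $\mathcal P$ on $p$ vertices and distinct vertices $X,Y$. The MAGs represented by $\mathcal P$ are its *members*. Its edges have the forms $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$, with a circle exactly where members disagree. The mark $*$ is a wildcard. Every vertex is its own ancestor and descendant.

A vertex $u$ is a *possible parent* of $v$ if their edge in $\mathcal P$ has no arrowhead at $u$. A path is *possibly directed* if each vertex is a possible parent of the next. The *circle graph* consists of the $\circ\!\!-\!\!\circ$ edges. A *collider path* or *collider walk* has two arrowheads at each interior position. A *witness* for an edge $a\to c$ in a MAG is a path
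$$z\mathrel{*\!\!\to}v_m\leftrightarrow\cdots\leftrightarrow v_0=a,\qquad m\ge 0,$$
in which every $v_i$ is a parent of $c$ and $z$ is not adjacent to $c$. An edge with a witness is *visible* (Zhang, 2008).

We work at the population level. Thus $\Sigma$ is any positive definite covariance matrix that is *Markov to* $\mathcal P$: each m-separation gives a zero partial correlation. We use the following known results.

**(P1)** A collider path between nonadjacent vertices is *minimal* if no proper subsequence is a collider path between them. All members have the same minimal collider paths, so these are collider paths in $\mathcal P$ (Zhao et al., 2005).

**(P2)** If there is a possibly directed path from $u$ to $v$, no edge between $u$ and $v$ in $\mathcal P$ has an arrowhead at $u$ (Maathuis and Colombo, 2015: Lemma 7.5).

**(P3)** The circle graph is chordal. Orienting it as a DAG without v-structures, and turning every $\circ\!\!\to$ into $\to$, gives a member (Zhang, 2006: Lemma 4.3.6). Any vertex of a chordal graph can be a source in such an orientation. We write $\mathcal M_0$ for a member obtained with $X$ as a source.

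**(P4)** If $a\to c$ is invisible in a member and is the only directed path from $a$ to $c$, changing it to $a\leftrightarrow c$ gives a member (Zhang and Spirtes, 2005: Lemma 1).

**(P5)** For each member $\mathcal M$, exactly one linear structural equation model with path diagram $\mathcal M$ has covariance $\Sigma$. Here bidirected edges represent correlated errors (Richardson and Spirtes, 2002: Section 8). A partial correlation vanishes in all linear models on an ancestral graph if and only if the corresponding m-separation holds (Spirtes et al., 1998).

**(P6)** Suppose the vertices of a given set carry $k$ circles in total. In time $2^kp^{O(1)}$ one can list the orientations of these circles that occur in members, with one member for each (Wang et al., 2024a; see Wang and Zhou, 2026: Sections 2.2 and 3.2).

Let $\theta(\mathcal M)$ be the total effect of $X$ on $Y$ in the model given by (P5). Let $\beta_S$ be the coefficient of $X$ in the regression of $Y$ on $\{X\}\cup S$. Running times count arithmetic operations as single steps.

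## 3. The LV-IDA Approach

Let $\mathcal M_{\underline X}$ be the member $\mathcal M$ without its visible edges out of $X$. The set $S=\text{D-SEP}(X,Y,\mathcal M_{\underline X})$ contains the vertices other than $X$ that are joined to $X$ in $\mathcal M_{\underline X}$ by a collider path consisting of ancestors of $X$ or $Y$. Global LV-IDA assigns to $\mathcal M$ an *entry* $e(\mathcal M)$ as follows.

- If $X\notin An(Y,\mathcal M)$, the entry is $0$.
- Otherwise, if $Y$ is adjacent to $X$ in $\mathcal M_{\underline X}$ or $S$ meets $De(X,\mathcal M)$, the entry is NA.
- Otherwise the entry is $\beta_S$, and we say that $\mathcal M$ *passes* with the set $S$.

The output $\Theta$ is the set of entries of all members.

Every numerical entry equals $\theta(\mathcal M)$. For a passing member, Maathuis and Colombo (2015: Theorems 3.1 and 4.1) give $\beta_S=\theta(\mathcal M)$ whenever the error covariances arise from one latent parent per bidirected edge. This covers the open set of diagonally dominant error covariances. Both sides are rational in the parameters, so they agree everywhere.

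Local LV-IDA applies the same rule to the subgraph over the possible descendants of $X$ together with $pds(X,Y,\mathcal P)$. The latter set contains the vertices joined to $X$ by a path on which each consecutive triple is a collider or a triangle. Theorem 4.2 of Malinsky and Spirtes (2016) states that the local and global outputs are equal as sets.

As printed, this is false. Consider the MAG
$$X_1\to X\leftrightarrow X_2\leftarrow X_3,\qquad X\to X_4\to Y,\qquad X_2\to X_5\to Y,$$
with unit coefficients, unit error variances and error covariance $1/2$. Its PAG has circles only at $X_1$ and $X_3$. Every member adjusts for $X_2$, and $\Theta=\{1\}$. The local subgraph omits $X_5$, so $X_2$ ceases to be an ancestor of $Y$. The local adjustment set is then $\emptyset$ or $\{X_1\}$, and the output is $\{5/4,\,3/2\}$. The step that fails is their Lemma A.2. Our procedures restrict the marks that are enumerated, but read ancestry from the whole graph.

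## 4. Intervention Effects from Local Information

Let $\Delta$ be the number of neighbors of $X$. Let $C$ contain the neighbors whose edge has a circle at $X$, and put $d=|C|$. For a member $\mathcal M$, let $K(\mathcal M)$ contain the vertices of $C$ whose edge is into $X$ in $\mathcal M$.

**Definition 4.1** (*The local set*) $W$ consists of $X$ and those $v\in pds(X,Y,\mathcal P)$ for which $v$ and $X$ are possible parents of a common vertex.

**Theorem 4.1** *Let $\mathcal M$ and $\mathcal M'$ be members.*

*(a) If they have the same marks at $X$ and neither entry is NA, then $e(\mathcal M)=e(\mathcal M')$.*

*(b) If they have the same marks at every vertex of $W$, then $e(\mathcal M)=e(\mathcal M')$.*

*Hence $\Theta$ can be computed exactly in time $2^kp^{O(1)}$, where $k$ is the number of circles at vertices of $W$.*

The set $W$ lies within distance two of $X$, so $k$ is bounded when the degree is bounded. To handle arbitrary graphs in polynomial time we need three further definitions. The first expresses an effect directly in terms of $\mathcal P$.

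**Definition 4.2** (*Block regression*) For $R\subseteq C$, let $U(R)$ contain the vertices with a possibly directed path to $Y$ that avoids $R\cup\{X\}$. Let $T(R)$ contain the vertices of $U(R)$ reachable from $X$ by a possibly directed path within $U(R)\cup\{X\}$.

The *blocks* of $T=T(R)$ are the components of the circle graph restricted to $T$. For a block $B$, let $pp(B)$ contain the vertices outside $B$ that are possible parents of a vertex in $B$. Put $\nu_X=1$, put $\nu_v=0$ for $v\notin T\cup\{X\}$, and set
$$\nu_B=\Sigma_{B,pp(B)}\,\Sigma_{pp(B),pp(B)}^{-1}\,\nu_{pp(B)}.\tag{1}$$
Define $\tau(T)=\nu_Y$.

By (P2) the recursion has no cycles, and $Y\in T$ whenever $T\neq\emptyset$. Guo and Perković (2022) use block regressions of this kind for causally sufficient systems.

**Definition 4.3** (*Candidates*) Let $G$ be the circle graph restricted to $C$. For a neighbor $z$ of $X$, obtain $G_z$ from $G$ by deleting $z$ and its neighbors in $\mathcal P$. A clique $Q$ of $G$ is a *candidate* if one of the following holds:

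1. $Q$ is empty or is a maximal clique of $G$.
2. $Q$ is the set of outside neighbors in $G$ of a component $D$ of some $G_z$, and some vertex of $D$ is adjacent in $G$ to all of $Q$.

Let $I(Q)$ contain the vertices $s\in C$ with $s\mathrel{*\!\!\to}q$ in $\mathcal P$ for some $q\in Q$.

**Definition 4.4** (*Admissible orderings*) An ordering of the vertices is *admissible* if every $\to$ edge of $\mathcal P$ points forward and, for each $v$, the earlier neighbors whose edge has a circle at $v$ are pairwise adjacent. It *fits* $T$ if $X$ precedes $T$ and, for each block $B$, the set $pp(B)$ precedes $B$ and the set $pp(B)\setminus(T\cup\{X\})$ precedes $X$.

An admissible ordering with given precedence constraints can be sought greedily, in the manner of Dor and Tarsi (1992). Fill the positions from last to first. At each step choose any remaining vertex that may be placed after all the other remaining vertices. If a solution exists, its last remaining vertex always qualifies, so the search cannot get stuck.

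**Algorithm 4.1**

> **Input:** PAG $\mathcal P$, covariance matrix $\Sigma$, vertices $X,Y$
>
> **Output:** A set $\Theta^+$, initially empty
>
> 1. If $e(\mathcal M_0)$ is NA, add NA.
> 2. If some admissible ordering puts $Y$ before $X$, add $0$.
> 3. For each candidate $Q$, let $T=T(Q\cup I(Q))$. If $T\ne\emptyset$ and some admissible ordering fits $T$, add $\tau(T)$.

Call a member *identifying* if $f(y\mid do(x))$ is nonparametrically identifiable in every causal DAG that it represents. Every member with a numerical entry is identifying.

**Theorem 4.2** *Algorithm 4.1 runs in polynomial time, and its output has the following properties.*

*(a) $\Theta\subseteq\Theta^+$, and $\Theta^+$ contains NA if and only if $\Theta$ does. Moreover, $\theta(\mathcal M)\in\Theta^+$ for every identifying member $\mathcal M$.*

*(b) Every number in $\Theta^+$ equals $\theta(\mathcal M)$ for a member $\mathcal M$ that can be constructed in polynomial time.*

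*(c) For every integer $\ell\ge1$, $\Theta^+$ contains at most $2+d(2^\ell+\Delta/\ell)$ numbers. In particular, $|\Theta|\le|\Theta^+|=O(\Delta^2/\log\Delta)$ for $\Delta\geq2$.*

Both theorems are proved in the appendix. By (b), a number in $\Theta^+\setminus\Theta$ is a possible effect in a member for which LV-IDA reports NA. When NA is present, neither $\Theta$ nor $\Theta^+$ need contain the true effect.

## 5. Worst-Case Examples

First we show that the bound in Theorem 4.2 has the right order.

**Theorem 5.1** *There are PAGs on $p$ vertices, with faithful covariance matrices, for which $|\Theta|=\Omega(p^2/\log p)$.*

*Proof.* Fix $s\geq1$ and $m=\lceil 2^s/s\rceil$. Take $m$ groups of vertices $q_{i1},\dots,q_{is}$, each forming a complete DAG, and add $X\to q_{ij}\to Y$. For each nonempty $J\subseteq\{1,\dots,s\}$, put $Q_{iJ}=\{q_{ij}:j\in J\}$ and add a vertex $z_J$ with parent set $H_J=\{X\}\cup\bigcup_iQ_{iJ}$. Let $\mathcal P$ be the PAG of this DAG.

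Fix $i$ and $J$. Reorient group $i$ in the order $Q_{iJ}$, $X$, rest. Reorient each other group $i'$ in the order $X$, $Q_{i'J}$, rest. The v-structures are unchanged, and $H_J$ is now closed under taking parents.

Make the edges $u\to z_J$ bidirected one at a time, in reverse topological order of $u$. At each step the edge is the only directed path from $u$ to $z_J$. It is invisible, because $u$ has no bidirected edge and its parents are adjacent to $z_J$. By (P4) the result is a member.

In this member, $z_J$ makes the edges from $X$ into group $i$ visible. Any vertex of $Q_{iJ}$ does the same for the other groups. No bidirected edge lies within $An(Y)$, so the entry is $\beta_{Q_{iJ}}$.

In the original DAG, give the edges out of $X$ coefficient $1$, the edges within groups coefficient $0$, and the edges into $Y$ distinct powers of $2$. Then $\beta_{Q_{iJ}}$ is the sum of the coefficients of $q\to Y$ over $q\notin Q_{iJ}$. These $m(2^s-1)$ sums are distinct. They remain distinct after a small generic perturbation, which ensures faithfulness. There are $O(2^s)$ vertices, and adding isolated vertices covers intermediate values of $p$. □

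Next we show that the containment in Theorem 4.2(a) cannot be made an equality in polynomial time, unless P = NP.

**Theorem 5.2** *Deciding whether a PAG has a passing member is NP-complete. Computing $\Theta$ is NP-hard, even when $|\Theta|\le3$.*

*Proof.* A passing member is a certificate, since Markov equivalence can be checked in polynomial time (Ali et al., 2009).

For hardness, take a CNF formula with $n$ variables and $m\ge1$ clauses. Create a vertex for each literal and each clause. Put a bidirected edge between every two of these, except between complementary literals and between a clause and a literal occurring in it. For each such vertex $u$ add $X\to u\leftarrow t_u$, where $t_u$ is new. For each clause $c$ add $c\to Y$.

The graph is ancestral. It is also maximal. An interior vertex of an inducing path is a collider with a child, hence a clause. So $Y$ would be an endpoint, but the vertex next to $Y$ cannot be a collider.

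The unshielded triples containing $t_u$ make all marks at $u$ invariant. For the same reason $K(\mathcal M)$ is a clique in each member. Conversely, (P4) allows the edges from $X$ to any clique to be made bidirected one at a time. Indeed, the parents of $u$ lie in $\{X,t_u\}$, so a witness for $X\to u$ must be a single edge $z\leftrightarrow X$ with $z$ not adjacent to $u$. Each $t_u\to u$ can also be made bidirected. So the PAG is obtained by putting circles at $X$ and at the $t_u$.

Suppose $\mathcal M$ passes. Some clause $c$ is a child of $X$. No clause $c'$ lies in $K(\mathcal M)$, since $X\leftrightarrow c'\leftrightarrow c$ would put $c$ in D-SEP. So every clause is a child of $X$, and its edge must be visible. Hence $K(\mathcal M)$ is a consistent set of literals that meets every clause.

Conversely, the true literals of a satisfying assignment give a passing member. Every passing member has entry $\beta_\emptyset$. With unit coefficients and independent unit-variance errors in the original graph, $\beta_\emptyset=m$. So $\Theta\subseteq\{0,m,\text{NA}\}$, and $m\in\Theta$ exactly when the formula is satisfiable. □

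This PAG has $O(n+m)$ circles. Under the Exponential Time Hypothesis, the sparsification lemma of Impagliazzo et al. (2001) therefore rules out replacing $2^k$ by $2^{o(k)}$ in Theorem 4.1.

## 6. Conclusion

A Markov equivalence class of MAGs identifies few distinct effects, and a short list of possible effects containing all of them can be found in polynomial time. The hard part of LV-IDA is deciding which listed values are certified by visible edges, and that question is local. Our results concern one treatment, linear models and a correct PAG. We have not addressed joint interventions, selection variables or sampling error.

## Appendix A.

We begin with three familiar consequences of (P1) and (P2); compare Zhang (2006).

**(C1)** If $u\mathrel{*\!\!\to}v\mathrel{\leftarrow\!\!*}w$ in a member, and one of these arrowheads is a circle in $\mathcal P$, then $u$ and $w$ are adjacent. In particular, this applies if $\mathcal P$ has an arrowhead at $v$ on one edge and a circle at $v$ on the other.

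**(C2)** Suppose a possibly directed path $u_0,\dots,u_n$ has no shorter possibly directed subsequence with the same endpoints. It has no chords by (P2), and no colliders in any member by (C1). So $u_0\mathrel{*\!\!\to}u_1$ forces $u_1\to\cdots\to u_n$, and $u_n\mathrel{*\!\!\to}u_{n-1}$ forces $u_{n-1}\to\cdots\to u_0$.

**(C3)** By (P2), every edge within a component of the circle graph is $\circ\!\!-\!\!\circ$. The components can be ordered so that all $\to$ and $\circ\!\!\to$ edges point forward, and we fix such an order. If $s\mathrel{*\!\!\to}q$ and $q\circ\!\!-\!\!\circ q'$ in $\mathcal P$, then $s\mathrel{*\!\!\to}q'$ in $\mathcal P$. Here adjacency follows from (C1) and the arrowhead from (P2).

Following Perković et al. (2018), we call a member with $X\in An(Y)$ *amenable* if every edge $X\to c$ with $c\in An(Y)$ is visible. An amenable member is *eligible* if it contains no $X\leftrightarrow s\leftrightarrow c\leftarrow X$ with $s,c\in An(Y)$.

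**Lemma A.1** *A member passes if and only if it is amenable and no bidirected path within $An(Y)$ joins $X$ to another descendant of $X$. Passing members are eligible, and so are identifying members with $X\in An(Y)$.*

*Proof.* Let $X\in An(Y)$. The ancestors of $\{X,Y\}$ in $\mathcal M_{\underline X}$ are exactly $An(Y,\mathcal M)$. So an invisible edge from $X$ into $An(Y)$, or a bidirected path as described, puts a descendant of $X$ in D-SEP.

Conversely, in an amenable member $Y$ is not adjacent to $X$ in $\mathcal M_{\underline X}$, and the paths defining D-SEP are into $X$. Each is bidirected, except that its last edge may point back along the path. If such a path ends at a descendant of $X$, its bidirected part ends at a descendant other than $X$. This proves the equivalence, and shows that passing members are eligible.

For the last claim we use the theorem that a hedge prevents identification (Shpitser and Pearl, 2006). Replace each bidirected edge by a latent parent. The configuration $X\leftrightarrow s\leftrightarrow c\leftarrow X$ with $s,c\in An(Y)$ gives the hedge $\{s,c\}\subset\{X,s,c\}$. If $X\to c$ is invisible, adding a latent parent of $X$ and $c$ leaves the MAG unchanged (Zhang, 2008: proof of Lemma 10). For $c\in An(Y)$ this gives the hedge $\{c\}\subset\{X,c\}$. □

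The next lemma is related to the invariance of discriminated colliders, studied by Ali et al. (2009) and Venkateswaran and Perković (2024).

**Lemma A.2** *Let $z$ and $c$ be distinct nonadjacent vertices.*

*(a) No member has a collider walk from $z$ to $c$ whose interior vertices are all possible parents of $c$.*

*(b) Suppose a member has a collider path $\pi$ from $z$ to $w$ on which every vertex except $z$ is a parent of $c$. Suppose the edge between $w$ and $c$ has a circle at $w$ in $\mathcal P$. Then $z$ is adjacent to $w$. If $\pi$ has an interior vertex, it is not a collider path in $\mathcal P$.*

*Proof.* (a) A shortest subsequence that is a collider walk from $z$ to $c$ is a minimal collider path. By (P1), its last interior vertex is not a possible parent of $c$.

(b) Suppose $\pi$ is a collider path in $\mathcal P$ with last interior vertex $v$. Choose a member with $c\mathrel{*\!\!\to}w$. By (a) it has $v\to c$. It cannot have $w\to v$, since it is ancestral. So $\pi$ followed by $c$ is a collider path, contrary to (a). If $z$ and $w$ were nonadjacent, a minimal collider subsequence of $\pi$ would give the same contradiction by (P1). □

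**Lemma A.3** *Let $\mathcal M$ be a member and $K=K(\mathcal M)$. The descendants of $X$ are the vertices reachable from $X$ by possibly directed paths avoiding $K$. Thus $T(K)=U(K)\cap De(X)$. A possible parent of a vertex of $T(K)$ lies in $T(K)\cup\{X\}$ or is not a descendant of $X$.*

*Proof.* Directed paths from $X$ avoid $K$. Conversely, a shortest possibly directed path from $X$ that avoids $K$ starts with an edge out of $X$ in $\mathcal M$, so it is directed by (C2). This gives the first two claims. For the third, a possible parent of a vertex of $U(K)$ lies in $U(K)\cup K\cup\{X\}$. □

**Lemma A.4** *Let $\mathcal M$ be amenable. Put $K=K(\mathcal M)$, $U=U(K)$ and $A=An(Y,\mathcal M)$.*

*(a) Every edge $X\to u$ with $u\in U$ is visible.*

*(b) Every $s\in K$ that is a possible parent of a vertex of $U$ lies in $A$.*

*(c) If $\mathcal M$ is eligible, $u\in U$ is a child of $X$, and $s\in K\cap A$ is adjacent to $u$, then $s\to u$.*

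*Proof.* Note that $Y\in U\cap A$. Suppose $u\notin A$ has a possibly directed path to $A$ whose later vertices lie in $U$. Let $u'$ follow $u$ on a shortest such path. Its last edge cannot be directed into $A$, so (C2) gives $u'\mathrel{*\!\!\to}u$ in $\mathcal M$. This arrowhead is a circle in $\mathcal P$.

If also $X\mathrel{*\!\!\to}u$ in $\mathcal M$ and $X$ is a possible parent of $u$, then $X\to u'$. Indeed, $X$ and $u'$ are adjacent by (C1), $X$ is a possible parent of $u'$ by (P2), and $u'\notin K$. We prove (a) and (c) by induction on the length of the shortest path.

(a) For $u\in A$ this is amenability. Otherwise take a witness $z=v_{m+1},v_m,\dots,v_0=X$ for $X\to u'$. It does not contain $u$, which is adjacent to $u'$ but is not its parent. Suppose $X\to u$ is invisible.

Assume $v_0,\dots,v_i$ are parents of $u$, as holds for $i=0$. Invisibility makes $v_{i+1}$ adjacent to $u$, and ancestrality gives $v_{i+1}\mathrel{*\!\!\to}u$. If $i=m$, or if this edge is bidirected, the collider path $z,\dots,v_{i+1},u,u'$ contradicts Lemma A.2(a). So $i<m$ and $v_{i+1}\to u$. Repeating this step reaches $i=m$, a contradiction.

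(b) If $s\notin A$, then $s\leftrightarrow X$, because $X\in A$. So $X\to s'$, and this edge is visible by (a). Its witness followed by $X\leftrightarrow s\mathrel{\leftarrow\!\!*}s'$ contradicts Lemma A.2(a).

(c) If the claim fails, ancestrality gives $X\leftrightarrow s\leftrightarrow u$. For $u\in A$ this contradicts eligibility. Otherwise $s$ is adjacent to $u'$ by (C1), and $s\to u'$ by induction. A witness for $X\to u'$ followed by $X\leftrightarrow s\leftrightarrow u\mathrel{\leftarrow\!\!*}u'$ contradicts Lemma A.2(a). □

**Lemma A.5** *Let $\mathcal M$ be a member and $T=T(R)\ne\emptyset$. Suppose $T\subseteq De(X)$, and that $pp(B)\cap De(X)\subseteq T\cup\{X\}$ for each block $B$. Then $\theta(\mathcal M)=\tau(T)$ if either*

*(i) every edge from $X$ into $T$ is visible, or*

*(ii) for each block $B$, every edge between $pp(B)$ and $B$ is directed into $B$.*

*In particular, $\theta(\mathcal M)=\tau(T(K(\mathcal M)))$ for every amenable member.*

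*Proof.* Add an intervention vertex $F\to X$, as in Spirtes et al. (2000). We claim that $pp(B)$ m-separates $F$ from each block $B$.

Otherwise take an m-connecting path from $F$ that meets $B$ only at its endpoint $b$. Each interior vertex is an ancestor of $pp(B)\cup\{b\}$, so it has a possibly directed path to $b$. By (P2), each interior vertex adjacent to $b$ is a possible parent of $b$. It therefore lies in $pp(B)$ and is a collider.

Let $z$ be the last vertex before $b$ that is not adjacent to $b$. Lemma A.2(a), applied to the segment from $z$, forces $z=F$. So $X\to b$, the path is a collider path, and it has an interior vertex after $X$. Under (i), replacing $F\to X$ by a witness for $X\to b$ contradicts Lemma A.2(a). Under (ii), the last interior vertex is not a collider. This proves the claim.

Take Gaussian errors and coefficient $1$ on $F\to X$. Given $F$, the original variables have covariance $\Sigma$ and mean $\mu F$, where $\mu$ is the vector of total effects of $X$. With $S=pp(B)$, the coefficient of $F$ in the regression of $B$ on $S\cup\{F\}$ is
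$$\mu_B-\Sigma_{B,S}\Sigma_{S,S}^{-1}\mu_S.$$
By the claim it vanishes, so $\mu$ satisfies (1). Also $\mu_X=1$, and $\mu$ vanishes on $pp(B)\setminus(T\cup\{X\})$. Induction over the blocks gives $\mu_Y=\nu_Y$.

The last statement follows from Lemmas A.3 and A.4(a). □

**Lemma A.6** *Suppose $\mathcal M$ passes with the set $S$. Let $\mathcal M'$ be amenable, with $T(K(\mathcal M'))=T(K(\mathcal M))$ and $S\cap De(X,\mathcal M')=\emptyset$. Then $\mathcal M'$ passes.*

*Proof.* By Lemma A.5, $\beta_S=\theta(\mathcal M')$ for every $\Sigma$ Markov to $\mathcal P$. Add $F\to X$ to $\mathcal M'$. Since $X$ has no effect on $S$, the coefficient of $F$ in the regression of $Y$ on $\{F,X\}\cup S$ is a multiple of $\theta(\mathcal M')-\beta_S$. So it always vanishes. By (P5), $\{X\}\cup S$ m-separates $F$ from $Y$.

Suppose $X\leftrightarrow v_1\leftrightarrow\cdots\leftrightarrow v_n$ lies in $An(Y,\mathcal M')$ and ends at a descendant of $X$. Then $v_n$ is not an ancestor of $\{X\}\cup S$. Let $v_j$ be the first vertex with that property. The path
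$$F\to X\leftrightarrow v_1\leftrightarrow\cdots\leftrightarrow v_j\to\cdots\to Y$$
is m-connecting, a contradiction. Now apply Lemma A.1. □

The following is close to the PAG case of Maathuis and Colombo (2015: Theorem 4.1).

**Lemma A.7** *If $e(\mathcal M_0)$ is not NA, then no entry is NA.*

*Proof.* Since $K(\mathcal M_0)=\emptyset$, Lemma A.3 gives $De(X,\mathcal M)\subseteq De(X,\mathcal M_0)$ for every member. So either all entries are $0$, or $\mathcal M_0$ passes. Assume the latter.

For a child $c\in U(\emptyset)$ of $X$ in $\mathcal M_0$, Lemma A.4(a) gives a shortest witness $z,v_m,\dots,v_0=X$. Its arrowheads at the $v_i$ are all in $\mathcal P$, unless $m\geq1$ and $z\circ\!\!-\!\!\circ v_m$. In that case (C3) and (P2) give $z\leftrightarrow v_{m-1}$, which yields a shorter witness.

By Lemma A.2(a), every member therefore has $v_i\to c$ for all $i$. So $X\to c$ is present and visible in every member. It follows that $C\cap U(\emptyset)=\emptyset$, and hence $U(K(\mathcal M))=U(\emptyset)$ for every member. By Lemma A.3, every member has $X\in An(Y)$, and its children of $X$ in $An(Y)$ lie in $U(\emptyset)$. So every member is amenable, and passes by Lemma A.6. □

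We now come to the main structural step.

**Lemma A.8** *For each eligible member $\mathcal M$ there is a candidate $Q$ with $U(K(\mathcal M))=U(Q\cup I(Q))$.*

*Proof.* Write $K=K(\mathcal M)$ and $U=U(K)$. Let $K^*$ contain the vertices of $K$ that are possible parents of a vertex of $U$. A possibly directed path can enter $U$ only from $K^*\cup\{X\}$. Hence
$$U(R)=U\quad\text{whenever }K^*\subseteq R\subseteq C\setminus U.\tag{2}$$
If $K^*$ is empty, take $Q=\emptyset$.

Otherwise let $Q$ be the part of $K^*$ in the last circle component that meets $K^*$. Since $K$ is a clique by (C1), $Q$ is a clique of $G$ and $K^*\subseteq Q\cup I(Q)$. Every vertex of $C\cap U$ is a child of $X$. By Lemma A.4(b,c), all edges between $Q$ and $C\cap U$ are directed out of $Q$ in $\mathcal M$. So $I(Q)\cap U=\emptyset$, and (2) applies to $Q\cup I(Q)$.

Let $L$ be the set of vertices adjacent in $G$ to all of $Q$. There are two cases.

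*Case 1: $L\cap U=\emptyset$.* Extend $Q$ to a maximal clique $Q'\subseteq Q\cup L$. By (C3), $I(Q')=I(Q)$. So the candidate $Q'$ works by (2).

*Case 2: $L\cap U\ne\emptyset$.* We show that $Q$ is itself a candidate. Let $D$ be a component of $G-Q$ that meets $L\cap U$. It lies in the circle component of $Q$, so it avoids $K^*$. Since it is connected and meets $U$, it is contained in $U$.

Choose $r\in D\cap L$ with no parent in $D\cap L$. Then $r$ has no parent in $D$. Indeed, $q\to r$ for all $q\in Q$, so such a parent would lie in $L$ by (C1) and (C3).

By Lemma A.4(a), $X\to r$ has a witness. Write its first edge as $z\mathrel{*\!\!\to}v$, so that $v\to r$. By Lemma A.2(b), $z$ is adjacent to $X$. For $q\in Q$, stop the witness at $q$ if it contains $q$, and otherwise extend it by $X\mathrel{\leftarrow\!\!*}q$. Since $q\circ\!\!-\!\!\circ r$ in $\mathcal P$, Lemma A.2(b) shows that $z$ is adjacent to $q$.

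We claim that $D$ contains neither $z$ nor a neighbor of $z$. This is true of $r$. For any other vertex of $D$, take a shortest path $r=u_0,\dots,u_n$ to it in $G$ within $D$. We have $r\mathrel{*\!\!\to}u_1$, so $u_1\to\cdots\to u_n$ by (C2) and (C3).

The vertex $v$ is an ancestor of $u_1$. This is clear if $r\to u_1$. If $r\leftrightarrow u_1$, then $v$ and $u_1$ are adjacent by (C1). Ancestrality excludes $u_1\to v$. Lemma A.2(a), applied to $z,v,u_1,r$, excludes $v\leftrightarrow u_1$. So $v\to u_1$.

Thus every $u_i$ is a descendant of $v$, and $z$ is not. So $z\ne u_i$, and any edge between them is into $u_i$. For the least $i$ with such an edge, $u_{i-1}\mathrel{*\!\!\to}u_i\mathrel{\leftarrow\!\!*}z$ would contradict (C1). This proves the claim.

The outside neighbors of $D$ in $G$ are exactly $Q$, and they are all adjacent to $z$. So $D$ is a component of $G_z$. Since $r\in L$, the clique $Q$ is a candidate. □

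**Lemma A.9** *For each integer $\ell\ge1$ there are at most $1+d(2^\ell+\Delta/\ell)$ candidates.*

*Proof.* Consider a pair $(z,D)$ that gives a candidate $Q$ of the second kind. Choose a maximal clique $Q'$ of $G$ containing $Q$ and a vertex of $D$. Then $Q'\subseteq Q\cup D$. For $w\in Q'$, let $h_{Q'}(w)$ be the largest size of a component of $G-Q'$ containing a $G$-neighbor of $w$, or $0$ if there is none. Put
$$E(z,D)=\{w\in Q':h_{Q'}(w)<|D|\}.$$
If $w\in Q'\setminus Q$, each such component lies in $D\setminus\{w\}$. So $Q'\setminus Q\subseteq E(z,D)$.

For fixed $z$, the sets $E(z,D)$ are disjoint. Suppose $w$ lies in those of $D_1\neq D_2$, with corresponding cliques $Q_i\subseteq Q_i'$. The $Q_i$ lie outside $G_z$, so $w\in Q_1\cap Q_2$. The connected set $D_2$ avoids $Q_1'$ and contains a neighbor of $w$. Hence $|D_2|\le h_{Q_1'}(w)<|D_1|$. By symmetry $|D_1|<|D_2|$, a contradiction. So at most $\Delta d/\ell$ pairs have $|E(z,D)|>\ell$.

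For fixed $Q'$, the sets $E(z,D)$ are nested. Those of size at most $\ell$ therefore lie in one set of size at most $\ell$. They leave at most $2^\ell$ possibilities for $Q'\setminus Q$, counting the empty set, which accounts for $Q'$ itself. A chordal graph on $d$ vertices has at most $d$ nonempty maximal cliques. Adding the empty candidate gives the bound. □

For an admissible ordering $\sigma$, define $\mathcal M_\sigma$ on the skeleton of $\mathcal P$ as follows. If $u$ precedes its neighbor $v$, put $u\leftrightarrow v$ when their edge in $\mathcal P$ has an arrowhead at $u$, and put $u\to v$ otherwise.

**Lemma A.10** *$\mathcal M_\sigma$ is a member.*

*Proof.* Orient the circle graph forward along $\sigma$ and turn each $\circ\!\!\to$ into $\to$. By admissibility and (P3), this gives a member. It differs from $\mathcal M_\sigma$ only in its *backward* edges $v\to u$, where $u$ precedes $v$. These are $v\circ\!\!\to u$ in $\mathcal P$ and bidirected in $\mathcal M_\sigma$. We change them one at a time using (P4).

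Let $v$ be the last vertex with a backward edge out of it. Among its earlier children, choose $u$ that is not a descendant of another. No vertex after $v$ has a backward edge, so $v\to u$ is the only directed path from $v$ to $u$.

Suppose this edge has a witness $\pi$ starting at $z$. By Lemma A.2(b), $z$ is adjacent to $v$. Since $z$ is not adjacent to $u$, admissibility and (C1) show that its edge is not into $v$ in $\mathcal M_\sigma$. All current arrowheads occur in $\mathcal M_\sigma$. So $z$ follows $v$, and $\pi$ has an interior vertex.

The interior vertices are parents of $u$. They therefore precede $v$, and their marks have not been changed. Each edge of $\pi$ is bidirected or points backward, so none is $\circ\!\!-\!\!\circ$ in $\mathcal P$. Hence $\pi$ is a collider path in $\mathcal P$, contrary to Lemma A.2(b). So $v\to u$ is invisible, and (P4) applies. □

**Lemma A.11** *(a) If an admissible ordering $\sigma$ fits $T=T(R)\ne\emptyset$, then $\theta(\mathcal M_\sigma)=\tau(T)$.*

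*(b) Every topological ordering of a member $\mathcal M$ is admissible, and some admissible ordering fits $T(K(\mathcal M))$.*

*Proof.* (a) A shortest possibly directed path from $X$ within $T\cup\{X\}$ starts with an edge out of $X$ in $\mathcal M_\sigma$. So $T\subseteq De(X)$ by (C2). Vertices before $X$ are not its descendants. By (P2) and the definition of $\mathcal M_\sigma$, all edges between $pp(B)$ and $B$ are directed into $B$. Apply Lemma A.5(ii).

(b) By (C1), an ordering is admissible if every edge of $\mathcal M$ has an arrowhead at its later endpoint. Topological orderings have this property.

Take one that lists the nondescendants of $X$, then $X$, then the remaining vertices. Sort this last part by the component order of (C3), keeping the old order within each component. If adjacent vertices change places, they lie in different components, and their edge in $\mathcal P$ is into the later one. So the property is preserved.

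By Lemma A.3, $X$ precedes $T=T(K(\mathcal M))$ and follows each $pp(B)\setminus(T\cup\{X\})$. A vertex of $pp(B)\cap T$ is joined to $B$ by $\to$ or $\circ\!\!\to$, so it lies in an earlier component. Thus the ordering fits $T$. □

*Proof of Theorem 4.1.* Members with the same marks at $X$ have the same set $K$. By Lemma A.3, they have the same descendants of $X$. If $Y$ is not among these, both entries are $0$, so assume it is. Part (a) now follows from Lemmas A.1 and A.5.

For (b), Lemma A.4(a) shows that a member is amenable exactly when all its edges $X\to u$ with $u\in U(K)$ are visible. The interior vertices of a witness for such an edge lie in $W$. Indeed, they share a child with $X$, and each triple on the witness is a triangle or an unshielded collider. Whether a path is a witness depends only on the skeleton and the marks at these vertices and at $X$.

So both members are amenable or neither is. If neither is, both entries are NA. If both are, Lemma A.6 shows that both pass or neither does, and (a) completes the argument. The running time follows from (P6). □

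*Proof of Theorem 4.2.* The maximal cliques of a chordal graph and the components of the graphs $G_z$ can be listed in polynomial time. Each candidate needs one greedy search and at most $p$ block regressions.

For (a), the claim about NA is Lemma A.7. A member with $X\notin An(Y)$ has a topological ordering with $Y$ before $X$, so step 2 adds $0$. Every other passing or identifying member $\mathcal M$ is eligible by Lemma A.1. By Lemma A.8, some candidate gives $T=T(K(\mathcal M))$. By Lemma A.11(b), step 3 adds $\tau(T)$, which equals $\theta(\mathcal M)$ by Lemma A.5.

For (b), each number comes with an admissible ordering $\sigma$, and $\mathcal M_\sigma$ is a member by Lemma A.10. In step 2 its effect is $0$, because its directed edges point forward. In step 3 its effect is $\tau(T)$ by Lemma A.11(a).

Part (c) follows from Lemma A.9, taking $\ell=\lceil\frac12\log_2\Delta\rceil$ for the last claim. □
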